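# Graph Neural Bandits Must Store Their Data: The Optimal Memory–Regret Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph action bandits when the learner can carry only $S$ bits from one round to the next. The mean reward is computed by a Graph Neural Network (GNN) with $p$ parameters, on graphs with $N$ nodes and $d$ features per node. Suppose the network has constant depth at least five and width of order $d^j$ for an integer $j\ge1$, and a bounded number of graphs is offered per round. For horizons $T$ up to exponential in $d$, we prove that the minimax regret is
$$\min\Big\{T,\ \sqrt{pT}+T\min\big\{(Npd/S)^{1/2},\ (pd/S)^{1/4}\big\}\Big\}$$
up to logarithmic factors. Hence, for $N\le T/p$, optimal regret requires $\tilde\Omega(TNd)$ bits, the size of the whole history. The lower bound rests on a new memory–sample theorem for noisy labels. That theorem also shows that learning an $r$-bit parity from labels of bias $\epsilon$ requires $\Omega(r^2/\epsilon^2)$ bits or $2^{\Omega(r)}$ samples. This is tight and proves a conjecture of Garg, Kothari, Liu and Raz (2021).

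## 1 Introduction

Neural bandit algorithms fit a network to the observed rewards and use it to choose actions (Zhou et al., 2020; Zhang et al., 2021). Kassraie et al. (2022) and Wu and Amini (2024) brought this approach to actions that are graphs, such as molecules. Their regret bounds do not grow with the number of nodes, which suggests that these methods scale to large graphs.

These bounds leave out the cost of memory. The `GNN-TS` algorithm of Wu and Amini refits its network to every graph selected so far, so it stores $TNd$ numbers. For a linearized network this is avoidable, since ridge regression has a sufficient statistic of $O(p^2)$ numbers. We ask whether any compact summary can replace the history when the reward is computed by the nonlinear network itself. Candidates include weights, covariance matrices, ensembles and distilled data.

We show that none can. In the worst case, and up to logarithmic factors, the best use of memory is a buffer of raw node features that is emptied whenever it fills.

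**Contribution.** We determine the minimax regret of graph neural bandits jointly in the horizon, the memory, the graph size and the network size (Theorems 4.1 and 4.2). The lower bound allows unlimited computation and holds with two i.i.d. graphs per round. Its main ingredient, Theorem 4.3, shows that learning a nearly orthogonal family from labels of bias $\epsilon$ takes memory proportional to $1/\epsilon^2$. To our knowledge, the best earlier dependence was $1/\epsilon$. As a special case we obtain the tight memory bound for learning parity with noise (Corollary 4.4).

**Notations.** We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide constant factors, while $\tilde O$ and $\tilde\Omega$ also hide logarithmic factors. The measure of a subset of a finite set is its probability under the uniform distribution.

## 2 Related Works

**Graph and Neural Bandit.** Kassraie et al. (2022) and Wu and Amini (2024) analyze very wide networks and rewards of bounded tangent-kernel norm. We use the architecture of Wu and Amini, but assume that a finite network computes the reward. Deb et al. (2024) combine neural regression with inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), which our upper bound also uses. Nabati et al. (2021) and Tavory et al. (2026) develop practical methods that limit or avoid replay.

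**Learning with Bounded Memory.** Raz (2016) proved that learning an $r$-bit parity requires $\Omega(r^2)$ bits or $2^{\Omega(r)}$ samples. Raz (2017), Garg et al. (2018) and Beame et al. (2018) extended this to broad classes. For labels of bias $\epsilon$, Garg et al. (2021) proved the bound $\Omega(r^2/\epsilon)$, with an analogue for extractor matrices, and conjectured $\Omega(r^2/\epsilon^2)$. From this line of work we take two ideas: stopping a run when its posterior becomes large, and using the rarity of inputs that correlate with a spread-out distribution. The backward construction with random thinning in Section 5.2 is the new step.

Other memory lower bounds concern linear prediction (Dagan et al., 2019; Sharan et al., 2019; OpenAI, 2026), convex feasibility and optimization (Blanchard, 2024; Menart et al., 2026), and experts (Srinivas et al., 2022; Peng and Rubinstein, 2023). Brown et al. (2022) prove bounds of the order of the data size for learners that use a near-minimal number of examples. Theorem 4.3 does not weaken as the stream grows, up to exponential length.

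## 3 Problem Formulation and Methodology

### 3.1 Graph Action Bandit with Bounded Memory

A graph $G=(\mathbf X,\mathbf A)$ has features $\mathbf X\in\mathbb R^{N\times d}$ and a symmetric adjacency matrix $\mathbf A\in\{0,1\}^{N\times N}$, with self-loops allowed. In round $t\in[T]$ the learner sees a set $\mathcal G_t$ of at most $K$ graphs and selects $G_t\in\mathcal G_t$. It receives a reward $y_t\in[-1,1]$ with conditional mean $\mu(G_t)$. Its regret is
$$R_T=\sum_{t=1}^T\mathbb E\Big[\max_{G\in\mathcal G_t}\mu(G)-\mu(G_t)\Big].$$

An *$S$-bit learner* has states $v_t\in\{0,1\}^S$, with $v_0$ fixed. The action $G_t$ is a function of $(t,v_{t-1},\mathcal G_t)$, and $v_t$ is a function of $(t,v_{t-1},\mathcal G_t,y_t)$. Both functions may depend on a random seed independent of the environment. The seed and all work within a round are free.

### 3.2 Graph Neural Network Model

Let $\boldsymbol h_i^G$ be the $i$-th row of $\mathbf A\mathbf X$ scaled to unit norm, or zero if that row is zero. The network has depth $L\ge2$ and width $m$:
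$$f^{(1)}(\boldsymbol h)=\mathbf W^{(1)}\boldsymbol h,\qquad f^{(l)}(\boldsymbol h)=\frac1{\sqrt m}\mathbf W^{(l)}\,\mathrm{ReLU}\big(f^{(l-1)}(\boldsymbol h)\big),\quad 2\le l\le L.$$
Its scalar output is $f_{\rm MLP}(\boldsymbol h;\boldsymbol\theta)=f^{(L)}(\boldsymbol h)$, where $\boldsymbol\theta$ collects the $p=dm+(L-2)m^2+m$ weights. The graph network is
$$f_{\rm GNN}(G;\boldsymbol\theta)=\frac1N\sum_{i=1}^Nf_{\rm MLP}(\boldsymbol h_i^G;\boldsymbol\theta).$$

### 3.3 Graph Neural Replay

Given a weight bound $B\ge1$, put $\Lambda=(B\sqrt{md})^L$ and $\iota=L\log(3BmdT)$. Let $\Theta$ be the set of points of $[-B,B]^p$ whose coordinates are multiples of $1/(L\Lambda T)$. For a list $H$ of vectors, let $\bar f(H;\boldsymbol\theta)$ be the average over $H$ of the outputs of $f_{\rm MLP}$, each clipped to $[-1,1]$. Write $H^G=(\boldsymbol h_i^G)_{i\in[N]}$.

**Algorithm 1 (`GNN-Replay`).** The inputs are a node budget $n\le N$, an epoch length $J$ and a number $\gamma>0$. In round $t$:

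1. If $J$ divides $t-1$, empty the buffer.
2. On $\Theta$, form the distribution $\pi_t(\boldsymbol\theta)\propto\exp\big(-\frac18\sum_{(H,y)\in\text{buffer}}(\bar f(H;\boldsymbol\theta)-y)^2\big)$. Set $\hat r_t(G)=\sum_{\boldsymbol\theta}\pi_t(\boldsymbol\theta)\bar f(H^G;\boldsymbol\theta)$.
3. Let $\hat G$ maximize $\hat r_t$ over $\mathcal G_t$. Select each $G\ne\hat G$ with probability $1/\big(K+\gamma(\hat r_t(\hat G)-\hat r_t(G))\big)$, and select $\hat G$ otherwise.
4. Let $H_t=H^{G_t}$ if $n=N$. Otherwise let $H_t$ consist of $n$ independent uniform entries of $H^{G_t}$. Round its coordinates toward zero to multiples of $1/(\Lambda T\sqrt d)$.
5. Draw $\bar y_t\in\{\pm1\}$ with mean $y_t$, and add $(H_t,\bar y_t)$ to the buffer.

Only the buffer is kept between rounds. For a universal constant $C_1\ge1$, it occupies at most $C_1Jnd\iota$ bits, and $\log|\Theta|\le C_1p\iota$.

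## 4 Regret Bounds under Bounded Memory

**The Rate.** For fixed $T,S,N,d\ge1$, define
$$\mathcal R(p)=\min\Big\{T,\ \sqrt{pT}+T\min\big\{(Npd/S)^{1/2},\ (pd/S)^{1/4}\big\}\Big\}.$$

**Assumption 1 (Realizable Reward).** We have $\mu=f_{\rm GNN}(\cdot\,;\boldsymbol\theta^*)$ for some $\boldsymbol\theta^*\in[-B,B]^p$.

**Assumption 2 (Bounded Node Outputs).** Every node of every offered graph satisfies $|f_{\rm MLP}(\boldsymbol h_i^G;\boldsymbol\theta^*)|\le1$.

**Theorem 4.1 (Upper Bound).** *Under Assumptions 1 and 2, there is an $S$-bit learner with $R_T\le C\iota\sqrt K\,\mathcal R(p)$, where $C$ is universal. The action sets may be chosen adaptively.*

**Theorem 4.2 (Lower Bound).** *For each integer $j\ge1$ there is $c_j>0$ with the following property. Let $d\ge1/c_j$, $m\ge d^j$, $B\ge m^3$ and $T\le e^{c_jd}$. Suppose that either*

*(a) $L\ge5$ and $p_0=d^{2j}$, or*

*(b) $L\ge2$ and $p_0=d$.*

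*Then for all $N$ and $S$, every $S$-bit learner has $R_T\ge c_j\mathcal R(p_0)$ on some instance that satisfies Assumptions 1 and 2 and has i.i.d. action sets of size two.*

For constant $L\ge5$ and $m\asymp d^j$, we have $p\asymp p_0$ in case (a). The two bounds then match up to a logarithmic factor, for constant $K\ge2$ and polynomial $B$. Three consequences follow when $T$ is much larger than $p$.

- **Optimal regret requires the history.** Regret $\tilde O(\sqrt{pT})$ is attainable exactly when $S=\tilde\Omega(Td\min\{N,T/p\})$.
- **A state of fixed size gives linear regret.** If $S$ does not grow with $T$, the regret per round is at least of order $\min\{1,\sqrt{pd/S}\}$ up to exponentially long horizons.
- **Graph size matters.** With $S\asymp Td$, the minimax regret grows from order $\sqrt{pT}$ at $N=1$ to order $p^{1/4}T^{3/4}$ at $N\ge T/p$.

Case (b) gives the same exponents of $T$, $S$ and $N$ for two-layer networks. We do not determine the dependence on $K$, and Algorithm 1 does not run in polynomial time.

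**The Underlying Learning Problem.** Let $\mathcal A$ and $\mathcal X$ be finite sets, and let $\kappa\ge1$ be an integer. We call $M:\mathcal A\times\mathcal X\to[-1,1]$ a *$(k,\ell,\kappa)$-family* if $\log|\mathcal X|=\ell\ge k\ge40$, $\log|\mathcal A|\le\kappa k$, and
$$\big|\mathbb E_a[M(a,x)M(a,x')]\big|\le e^{-k}\qquad\text{for all }x\ne x',$$
where $a$ is uniform on $\mathcal A$.

A secret $x$ is drawn uniformly from $\mathcal X$. Given $x$, the samples $z_t=(a_{t,1},\dots,a_{t,n},b_t)$ are i.i.d. The inputs $a_{t,i}$ are independent and uniform. The label $b_t\in\{\pm1\}$ has conditional mean $\epsilon\sum_{i=1}^nM(a_{t,i},x)$, where $\epsilon>0$. An $S$-bit streaming algorithm computes $v_t\in\{0,1\}^S$ from $(t,v_{t-1},z_t)$ and its seed.

**Theorem 4.3 (Memory–Sample Bound).** *Let $M$ be a $(k,\ell,\kappa)$-family and let $c=10^{-6}/\kappa$. Suppose*
$$\epsilon n\le c,\qquad nT\le e^{k/16},\qquad S\le c^2k\ell/\epsilon^2 .$$
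*Then for every $S$-bit streaming algorithm, every $0\le t\le T$, and all functions $\hat x$ and $\psi$ with $|\psi|\le1$,*
$$\mathbb P\big(\hat x(v_t)=x\big)\le7e^{-k/16},\qquad\mathbb E\big[\psi(v_t,a)M(a,x)\big]\le7e^{-k/16}.$$
*Here $a$ is a fresh uniform input, and $\hat x$ and $\psi$ may depend on the seed.*

**Corollary 4.4 (Parity with Noise).** *Let $r\ge58$ and $0<\epsilon\le10^{-6}$. An algorithm reads uniformly random linear equations over $\mathbb F_2$ in a uniform secret $x\in\mathbb F_2^r$, each independently correct with probability $(1+\epsilon)/2$. If it uses at most $10^{-13}r^2/\epsilon^2$ bits and at most $2^{r/16}$ equations, it recovers $x$ with probability at most $7\cdot2^{-r/16}$.*

The corollary is the case $M(a,x)=(-1)^{a\cdot x}$, $n=\kappa=1$ and $k=\ell=r\log2$. For $\epsilon>10^{-6}$, the bound $\Omega(r^2/\epsilon^2)$ follows from the noiseless theorem of Raz (2016), because an algorithm can add noise itself. The conjecture of Garg et al. (2021) therefore holds for every $\epsilon$. The bound is attained by storing $O(r/\epsilon^2)$ equations and maximizing the likelihood.

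The exponent of $\epsilon$ is essential for the bandit result. At $\epsilon\asymp\sqrt{p/T}$, a memory bound of order $k\ell/\epsilon$ would show only that optimal regret needs about $d\sqrt{pT}$ bits.

## 5 Proof of the Regret Bounds

We first prove Theorem 4.3. Going backward in time, we remove the dependence of the labels on the secret, one round after another. We must keep this dependence only at inputs that correlate with a certain test function. An $S$-bit state can account for only $O(S/k)$ such inputs.

The difficulty is that each kept input changes the test function and can create further correlated inputs. We stop this cascade by keeping each one with a small probability $\rho$ and multiplying its signal by $1/\rho$. The $O(S/k)$ inputs that remain carry too little signal to identify the secret.

By conditioning on the seed, we may assume the algorithm is deterministic. Put
$$D=e^{\ell/16},\qquad\tau=e^{-k/8},\qquad w=32\kappa,\qquad\rho=\frac1{8w},\qquad q=\lceil c^2\ell/\epsilon^2\rceil .$$
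The hypotheses give
$$D\ge e^{k/16}\ge\max\{12,nT\},\qquad\ell\le q\le2c^2\ell/\epsilon^2,\qquad S\le kq,\qquad\epsilon n/\rho\le1/2.\tag{1}$$
For functions on $\mathcal X$, let $\langle f,g\rangle=|\mathcal X|^{-1}\sum_xf(x)g(x)$. Write $M_a=M(a,\cdot)$. Lemmas 5.1–5.5 are proved in Appendix A.

### 5.1 Truncated Likelihood Ratio ($F_t$)

Let $\mathbb Q$ be the law under which all inputs and labels are independent and uniform. Let $\mathbb P_x$ be the law given the secret $x$. The likelihood ratio of sample $t$ is
$$\lambda_t(x)=1+\epsilon b_t\sum_{i=1}^nM(a_{t,i},x).$$
Set $\tilde F_0=F_0=1$. For each reachable state $v$, define
$$\tilde F_t(v,x)=\mathbb E_{\mathbb Q}\big[F_{t-1}(v_{t-1},x)\lambda_t(x)\mid v_t=v\big],\qquad F_t=\tilde F_t\,\mathbb I\{\tilde F_t\le D^3\}.$$
We say that the run *stops* at the first time $t$ with $\tilde F_t(v_t,x)>D^3$. Since the samples are independent given $x$, induction on $t$ gives
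$$\begin{aligned}\mathbb P_x(v_t=v,\ \text{not stopped by time }t-1)&=\mathbb Q(v_t=v)\,\tilde F_t(v,x),\\ \mathbb P_x(v_t=v,\ \text{not stopped by time }t)&=\mathbb Q(v_t=v)\,F_t(v,x).\end{aligned}\tag{2}$$
From now on, $F_t$ and $\tilde F_t$ denote the random functions $F_t(v_t,\cdot)$ and $\tilde F_t(v_t,\cdot)$.

**Lemma 5.1 (Heavy Inputs Are Rare).** *For every $\phi:\mathcal X\to[0,D^4]$,*
$$\mathbb E_a\langle\phi,M_a\rangle^2\le2e^{-k/2}\big(\langle\phi,1\rangle+D^{-2}\big)^2.$$
*Consequently, the set $\mathcal H(\phi)=\{a:|\langle\phi,M_a\rangle|>\tau(\langle\phi,1\rangle+D^{-2})\}$ has measure at most $2e^{-k/4}$.*

### 5.2 Backward Test Functions ($g_t$)

Fix $u\in[T]$. We will bound the probability of stopping at time $u$. Extend $\mathbb Q$ by independent Bernoulli$(\rho)$ coins $\xi_{t,i}$, one for each *position* $(t,i)\in[u]\times[n]$.

Start from $g_u=\mathbb I\{\tilde F_u>D^3\}$. For $t=u,\dots,1$, call $(t,i)$ *heavy* if $a_{t,i}\in\mathcal H(g_tF_{t-1})$. Call it *kept* if it is heavy and $\xi_{t,i}=1$. Then set
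$$g'_{t-1}=g_t\Big(1+\frac\epsilon\rho\sum_{i:\,(t,i)\text{ kept}}b_tM_{a_{t,i}}\Big),\qquad g_{t-1}=g'_{t-1}\,\mathbb I\{g'_{t-1}\le D\}.\tag{3}$$
By (1), the factor in parentheses lies in $[1/2,3/2]$. Hence $0\le g_t\le Dg_u$, and $g_tF_{t-1}$ takes values in $[0,D^4]$.

Let $I$ be the set of kept positions, and let $X_t=\{x:g'_{t-1}(x)>D\}$. The sets $X_1,\dots,X_u$ are disjoint, because a value set to zero stays zero. Define
$$Y_t=\mathbb E_{\mathbb Q}\langle g_t,\tilde F_t\rangle.$$
By (2), $Y_u$ is the probability of stopping at time $u$.

**Lemma 5.2 (One Step Bound).** *For $t\in[u]$,*
$$Y_t\le(1+\tau)\Big(Y_{t-1}+2D^4\,\mathbb E_{\mathbb Q}\frac{|X_t|}{|\mathcal X|}\Big)+\tau D^{-2}.$$

The next two lemmas control the sets $X_t$. The first is the only place where the memory bound is used.

**Lemma 5.3 (Few Positions Are Kept).** *We have $\mathbb Q(|I|\ge q)\le2e^{-\ell}$.*

**Lemma 5.4 (Cumulative Correlation Bound).** *Write $M_X(a)=|X|^{-1}\sum_{x\in X}M(a,x)$. With $\mathbb Q$-probability at least $1-e^{-\ell}$, every $X\subseteq\mathcal X$ with $|X|\ge e^{\ell/2}$ and every set $P$ of positions satisfy*
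$$\sum_{(t,i)\in P}|M_X(a_{t,i})|\le26\sqrt{\ell|P|}.$$

### 5.3 Proof of Theorem 4.3

Let $\mathcal E$ be the event that $|I|<q$ and the conclusion of Lemma 5.4 holds. Its complement has $\mathbb Q$-probability at most $3e^{-\ell}$.

By (3) and the inequality $1+y\le e^y$, every $x\in X_t$ satisfies
$$\frac\epsilon\rho\sum_{(t',i)\in I,\ t'\ge t}b_{t'}M(a_{t',i},x)>\log D=\frac\ell{16}.$$
Suppose that $\mathcal E$ holds and $|X_t|\ge e^{\ell/2}$. Averaging over $x\in X_t$ and using (1) gives
$$\frac{\ell}{4096\,\kappa\epsilon}=\frac{\rho\ell}{16\epsilon}<\sum_{(t',i)\in I}|M_{X_t}(a_{t',i})|\le26\sqrt{\ell q}\le\frac{37c\ell}\epsilon .$$
This contradicts $c=10^{-6}/\kappa$. So on $\mathcal E$ each $X_t$ has measure below $e^{-\ell/2}=D^{-8}$. Outside $\mathcal E$ their measures sum to at most one. Therefore
$$\sum_{t=1}^u\mathbb E_{\mathbb Q}\frac{|X_t|}{|\mathcal X|}\le TD^{-8}+3D^{-16}\le2D^{-7}.$$

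Next, $Y_0\le D\,\mathbb E_{\mathbb Q}\langle g_u,1\rangle\le D\cdot Y_u/D^3\le D^{-2}$. Also $T\tau\le1/12$, so $(1+\tau)^T\le2$. Iterating Lemma 5.2 yields
$$Y_u\le2\big(D^{-2}+4D^{-3}+D^{-2}\big)\le6D^{-2}.$$
Summing over $u$, the run stops by time $T$ with probability at most $6/D$.

By (2) and $F_t\le D^3$,
$$\mathbb P(\hat x(v_t)=x)\le6/D+D^3e^{-\ell}\le7e^{-k/16}.$$
By (2), Lemma 5.1 and $\mathbb E_{\mathbb Q}\langle F_t,1\rangle\le1$,
$$\mathbb E[\psi(v_t,a)M(a,x)]\le\frac6D+\mathbb E_{\mathbb Q}\mathbb E_a|\langle F_t,M_a\rangle|\le\frac6D+\sqrt2e^{-k/4}(1+D^{-2})\le7e^{-k/16}.\qquad\blacksquare$$

### 5.4 Proof of Theorem 4.2

Constants in this subsection may depend on $j$.

**Lemma 5.5 (Hard Networks).** *In either case of Theorem 4.2, for large $d$ there is a $(k,\ell,6j)$-family $M$ with values $\pm1$, $k\asymp d$ and $\ell\asymp p_0$, with two properties.*

1. *There is an involution $a\mapsto a^-$ of $\mathcal A$ with $M(a^-,x)=-M(a,x)$.*
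2. *There are unit vectors $\boldsymbol h(a)\in\mathbb R^d$ such that, for all $x\in\mathcal X$ and $\eta\in[0,1]$, some $\boldsymbol\theta\in[-m^3,m^3]^p$ satisfies $f_{\rm MLP}(\boldsymbol h(a);\boldsymbol\theta)=\eta M(a,x)$ for every $a$.*

*Main Proof.* Choose $c_j$ small enough that $k$ is large and $T\le e^{k/32}$. Take any $n\le\min\{N,T\}$ and $\epsilon$ with $\epsilon n\le c$ and $S\le c^2k\ell/\epsilon^2$.

For $\mathbf a\in\mathcal A^n$, let $G(\mathbf a)$ have $n$ disjoint cliques with self-loops, each of size $\lfloor N/n\rfloor$. Every node of clique $i$ has feature $\boldsymbol h(a_i)$, which is then also its aggregated feature. The remaining nodes are isolated and contribute zero. Apply Lemma 5.5 with $\eta=\epsilon N/\lfloor N/n\rfloor\le2\epsilon n\le1$. This gives rewards
$$\mu(G(\mathbf a))=\epsilon\sum_{i=1}^nM(a_i,x)$$
that satisfy Assumptions 1 and 2.

Draw $x$ uniformly. In round $t$, offer $G(\mathbf a_t)$ and $G(\mathbf a_t^-)$, where $\mathbf a_t=(a_{t,i})_{i\in[n]}$ and the involution acts on every entry. Let $\chi_t=1$ if the learner selects the first graph, and $\chi_t=-1$ otherwise. Pay $y_t=\chi_tb_t$, which has the correct mean. The learner is now an $S$-bit streaming algorithm for the samples $z_t$.

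Put $Z_t=\sum_iM(a_{t,i},x)$, so that the regret in round $t$ is $\epsilon(|Z_t|-\chi_tZ_t)$. Given $x$, $Z_t$ is a sum of $n$ independent fair signs. Hölder's inequality gives
$$\mathbb E|Z_t|\ge(\mathbb EZ_t^2)^{3/2}/(\mathbb EZ_t^4)^{1/2}\ge\sqrt{n/3}.$$
The inputs of round $t$ are independent of $(x,v_{t-1})$. Applying Theorem 4.3 to each of them, conditionally on the others, gives $\mathbb E[\chi_tZ_t]\le7ne^{-k/16}$. Since $n\le e^{k/32}$ and $k$ is large, some $x$ has
$$R_T\ge\tfrac12T\epsilon\sqrt n.\tag{4}$$

We use (4) twice. First let $n=1$. Any learner can be simulated by storing all the samples, which takes at most $9kT$ bits. Replacing $S$ by this number and taking $\epsilon=c\min\{1,\sqrt{\ell/(9T)}\}$ gives
$$R_T\gtrsim\min\{T,\sqrt{\ell T}\}.\tag{5}$$

Second, put $\zeta=\sqrt{S/(k\ell)}$.

- If $\zeta<1$, take $n=1$ and $\epsilon=c$. Then $R_T\gtrsim T$.
- If $1\le\zeta\le T$, take $n=\min\{N,\lfloor\zeta\rfloor\}$ and $\epsilon=c/\zeta$. Then $R_T\gtrsim T\min\{\sqrt N/\zeta,\ \zeta^{-1/2}\}$.
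- If $\zeta>T$, the last expression is at most $\sqrt T$, so (5) already gives that bound.

Since $k\ell\asymp p_0d$, the harder of the two instances has $R_T\gtrsim\mathcal R(p_0)$. $\blacksquare$

### 5.5 Proof of Theorem 4.1

Each layer of a network with weights in $[-B,B]$ has operator norm at most $B\sqrt{md}$. Hence rounding a node feature changes the output by at most $1/T$. Let $\boldsymbol\theta^\circ\in\Theta$ be $\boldsymbol\theta^*$ rounded toward zero. Changing one layer at a time shows that this also changes the output on the unit ball by at most $1/T$.

Put $\omega=\mathbb I\{n<N\}/n$ and $\tilde r_t=\sum_{\boldsymbol\theta}\pi_t(\boldsymbol\theta)\bar f(H_t;\boldsymbol\theta)$. Node sampling is unbiased and has variance at most $\omega$. With Assumption 2, this gives
$$\mathbb E\big(\tilde r_t-\hat r_t(G_t)\big)^2\le2\omega+\frac2{T^2},\qquad\mathbb E\big(\bar f(H_t;\boldsymbol\theta^\circ)-\mu(G_t)\big)^2\le2\omega+\frac8{T^2}.$$
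Given the past, $G_t$ and $H_t$, the label $\bar y_t$ has mean $\mu(G_t)$. Applying Lemma B.1 in each epoch and taking expectations, we get
$$\sum_t\mathbb E(\tilde r_t-\mu(G_t))^2\le\sum_t\mathbb E\big(\bar f(H_t;\boldsymbol\theta^\circ)-\mu(G_t)\big)^2+8\lceil T/J\rceil\log|\Theta|.$$
Combining these bounds,
$$\sum_t\mathbb E\big(\hat r_t(G_t)-\mu(G_t)\big)^2\le V:=16C_1p\iota\lceil T/J\rceil+8T\omega+20.$$
Lemma B.2 with $\gamma=\sqrt{2KT/V}$ now gives $R_T\le\sqrt{8KTV}$.

Let $\zeta=\sqrt{S/(C_1pd\iota^2)}$. If $\zeta<1$, the claim follows from $R_T\le2T$, which holds for every learner. Otherwise take $n=\min\{N,\lfloor\zeta\rfloor\}$ and $J=\lfloor\zeta^2p\iota/n\rfloor\ge1$. The buffer then fits in $S$ bits, and
$$V\lesssim p\iota+Tn/\zeta^2+T\omega\lesssim p\iota+T\min\{N/\zeta^2,\ 1/\zeta\}.$$
Together with $R_T\le2T$, this proves the theorem. $\blacksquare$

## A Proof for Lemmas in Regret Analysis

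### A.1 Proof of Lemma 5.1

Write $\bar\phi=\langle\phi,1\rangle$. Expand the square and separate the pairs $x\ne x'$ from the diagonal:
$$\mathbb E_a\langle\phi,M_a\rangle^2\le e^{-k}\bar\phi^2+e^{-\ell}D^4\bar\phi=e^{-k}\bar\phi^2+D^{-10}\cdot D^{-2}\bar\phi .$$
Both $\bar\phi^2$ and $D^{-2}\bar\phi$ are at most $(\bar\phi+D^{-2})^2$. Both $e^{-k}$ and $D^{-10}$ are at most $e^{-k/2}$. This proves the first claim, and Markov's inequality gives the second. $\blacksquare$

### A.2 Proof of Lemma 5.2

All expectations are under $\mathbb Q$. By construction, $g_t$ is determined by $v_t$ together with the samples and coins of rounds after $t$. Those samples and coins are independent of $z_1,\dots,z_t$. So the definition of $\tilde F_t$ gives
$$Y_t=\mathbb E\langle g_t,F_{t-1}\lambda_t\rangle=\mathbb E\Big[\langle\phi,1\rangle+\epsilon b_t\sum_{i=1}^n\langle\phi,M_{a_{t,i}}\rangle\Big],\qquad\phi=g_tF_{t-1}.$$

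The coins of round $t$ are independent of $(\phi,z_t)$, and this pair determines which positions of round $t$ are heavy. Averaging over those coins,
$$\mathbb E\langle g'_{t-1},F_{t-1}\rangle=\mathbb E\Big[\langle\phi,1\rangle+\epsilon b_t\sum_{i:\,(t,i)\text{ heavy}}\langle\phi,M_{a_{t,i}}\rangle\Big].$$
The positions that are not heavy contribute at most $\epsilon n\tau(\mathbb E\langle\phi,1\rangle+D^{-2})$ to $Y_t$. Since $g_t\le2g'_{t-1}$ and $2\epsilon n\le1$, we obtain
$$Y_t\le(1+\tau)\,\mathbb E\langle g'_{t-1},F_{t-1}\rangle+\tau D^{-2}.$$
Finally, $g'_{t-1}\le g_{t-1}+2D\,\mathbb I_{X_t}$ and $F_{t-1}\le\min\{\tilde F_{t-1},D^3\}$. Substituting these bounds proves the lemma. $\blacksquare$

### A.3 Proof of Lemma 5.3

Scan the positions in order of decreasing $t$, and within a round in order of increasing $i$. If $|I|\ge q$, one of the following events occurs.

- $\mathcal E_1$: at least $q$ positions are kept among the first $wq$ heavy ones, or among all heavy ones if there are fewer than $wq$.
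- $\mathcal E_2$: there are at least $wq$ heavy positions, and fewer than $q$ of the first $wq$ are kept.

**Bounding $\mathcal E_1$.** Condition on all the samples. Whether a position is heavy is then determined by coins scanned before it. Hence, for any $q$ prescribed ranks, the probability that heavy positions of these ranks exist and are all kept is at most $\rho^q$. Thus
$$\mathbb Q(\mathcal E_1)\le\binom{wq}q\rho^q\le(e/8)^q\le e^{-q}.$$

**Bounding $\mathcal E_2$.** An outcome in $\mathcal E_2$ has a *certificate*, which lists:

- the state $v_u$;
- the set $P$ of the first $wq$ heavy positions;
- the subset $P'\subseteq P$ of kept positions;
- the pair $(a_{t,i},b_t)$ for each $(t,i)\in P'$.

Since $|P'|<q$, there are at most $2^S(2nT)^{wq}(2|\mathcal A|)^q$ certificates.

Fix one of them. Run recursion (3) from its recorded state, treating $P'$ as the kept set and using the recorded pairs. This produces deterministic functions $g_t^\circ:\mathcal X\to[0,D]$.

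Suppose an outcome has this certificate, and round $t$ contains a position of $P$. All heavy positions of later rounds belong to $P$, so $g_t=g_t^\circ$. The outcome therefore lies in the event
$$\big\{a_{t,i}\in\mathcal H(g_t^\circ F_{t-1})\ \text{ for all }(t,i)\in P\big\}.\tag{6}$$

We bound the probability of (6) by revealing the samples forward in time. The set $\mathcal H(g_t^\circ F_{t-1})$ is determined by $z_1,\dots,z_{t-1}$, and the inputs of round $t$ are independent and uniform given those samples. By Lemma 5.1, the event (6) has probability at most $(2e^{-k/4})^{wq}$.

By (1), $4nTe^{-k/4}\le e^{-k/8}$. A union bound over certificates gives
$$\mathbb Q(\mathcal E_2)\le2^S(2|\mathcal A|)^qe^{-kwq/8}\le\exp\big(kq+(\kappa+1)kq-4\kappa kq\big)\le e^{-kq}.$$
Since $q\ge\ell$, the lemma follows. $\blacksquare$

### A.4 Proof of Lemma 5.4

The statement is an analogue of the large-spectrum inequality of Chang (2002). We prove it by Maurey's sampling method, as used for margin bounds by Schapire et al. (1998).

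For an integer $1\le\nu\le nT$, put $\beta=13\sqrt{\ell/\nu}$. Let $\mathcal B_\nu$ be the event that some $X$ with $|X|\ge e^{\ell/2}$ has $|M_X(a_{t,i})|\ge\beta$ at $\nu$ or more positions. This event is empty if $\beta>1$. So assume $\nu\ge169\ell$, and set $n'=\lceil4.5k/\beta^2\rceil\le5k/\beta^2$. To each tuple $\mathbf x\in\mathcal X^{n'}$ attach the set
$$\mathcal U(\mathbf x)=\Big\{a:\ \Big|\frac1{n'}\sum_{s=1}^{n'}M(a,x_s)\Big|\ge\frac{2\beta}3\Big\}.$$

Fix an outcome in $\mathcal B_\nu$, a witnessing set $X$, and $\nu$ witnessing positions. Draw $\mathbf x$ uniformly from $X^{n'}$. For each $a$, Hoeffding's inequality shows that the average above differs from $M_X(a)$ by at least $\beta/3$ with probability at most $2e^{-n'\beta^2/18}\le2e^{-k/4}$.

Near orthogonality gives $\mathbb E_aM_X(a)^2\le e^{-k}+1/|X|\le2e^{-k/2}$. So the set $\{a:|M_X(a)|\ge\beta/3\}$ has measure at most $18e^{-k/2}/\beta^2\le e^{-k/4}$, where we used $\nu\le e^{k/16}$. The expected measure of $\mathcal U(\mathbf x)$ is therefore at most $3e^{-k/4}$.

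By Markov's inequality, this measure exceeds $9e^{-k/4}$ with probability at most $1/3$. Likewise, $\mathcal U(\mathbf x)$ misses more than half of the witnessing inputs with probability at most $4e^{-k/4}$. So for some tuple, $\mathcal U(\mathbf x)$ has measure at most $9e^{-k/4}$ and contains the inputs at $\nu/2$ or more positions.

There are $e^{\ell n'}$ tuples, and the sets attached to them do not depend on the samples. Since $9nTe^{-k/4}\le e^{-k/8}$, a union bound over tuples and sets of positions gives
$$\mathbb Q(\mathcal B_\nu)\le e^{\ell n'}\big(9nTe^{-k/4}\big)^{\nu/2}\le\exp\Big(\frac{5k\nu}{169}-\frac{k\nu}{16}\Big)\le e^{-k\nu/32}.$$
The sum over $\nu\ge169\ell$ is at most $e^{-\ell}$.

Outside these events, for every admissible $X$ and every $\nu$, the $\nu$-th largest of the values $|M_X(a_{t,i})|$ is at most $13\sqrt{\ell/\nu}$. Summing over $\nu\le|P|$ finishes the proof. $\blacksquare$

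### A.5 Proof of Lemma 5.5

In both cases an input $a$ is a string of $d'\le d-1$ bits. It includes a sign bit $\sigma$, which the involution flips. Set
$$\boldsymbol h(a)=(1,2a_1-1,\dots,2a_{d'}-1,0,\dots,0)/\sqrt{d'+1}.$$
Every affine function of the bits is then linear in $\boldsymbol h(a)$.

We use one interpolation formula. Let $\varphi$ be a function on $\{0,\dots,s\}$, extended by zero to the negative integers. Summing second differences twice gives
$$\varphi(U)=\sum_{i=0}^s\big(\varphi(i)-2\varphi(i-1)+\varphi(i-2)\big)\,\mathrm{ReLU}(U-i+1),\qquad U\in\{0,\dots,s\}.\tag{7}$$
For $\varphi(U)=\eta(-1)^U$, the coefficients have absolute value at most 4. We first build the networks without the factors $1/\sqrt m$.

**Case (b).** Let $a=(\alpha,\sigma)$ with $\alpha\in\{0,1\}^{d-2}$, and let $\mathcal X=\{0,1\}^{d-2}$. Put $M(a,x)=(-1)^{\sigma+\alpha\cdot x}$. Distinct secrets give orthogonal functions, so we may take $k=\ell=(d-2)\log2$. The integer $U=\sigma+\alpha\cdot x$ lies in $\{0,\dots,d-1\}$. By (7), one hidden layer of width $d$ computes $\eta M(a,x)$.

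**Case (a): the family.** We use a multilinear version of the bilinear forms of Delsarte (1978). Let $r$ be the largest even integer with $2jr+2\le d$. Identify $\mathbb F=\mathbb F_{2^r}$ with $\{0,1\}^r$ through a basis. Let $\mathcal X$ be the $\mathbb F$-linear span of the monomials
$$\alpha_1^{2^{i_1}}\cdots\alpha_{2j-1}^{2^{i_{2j-1}}},\qquad0\le i_1,\dots,i_{2j-1}<r/2.$$
For $a=(\alpha_1,\dots,\alpha_{2j},\sigma)\in\mathbb F^{2j}\times\{0,1\}$, put
$$M(a,x)=(-1)^{\sigma+\mathrm{Tr}(\alpha_{2j}\,x(\alpha_1,\dots,\alpha_{2j-1}))},$$
where $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ is the trace.

Averaging over $\alpha_{2j}$ shows that the correlation between $x$ and $x'$ equals the fraction of points at which $x-x'$ vanishes. For $x\ne x'$, this is a nonzero polynomial of degree at most $j2^{r/2}$. By the Schwartz–Zippel lemma, the correlation is at most $j2^{-r/2}\le e^{-r/4}$ for large $d$. We may therefore take
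$$k=r/4,\qquad\ell=r(r/2)^{2j-1}\log2\asymp d^{2j}.$$
For large $d$ we also have $\log|\mathcal A|=(2jr+1)\log2\le6jk$.

**Case (a): the network.** Put $s=r^j$. Let $\mathbf u\in\{0,1\}^s$ list all products of one bit from each of $\alpha_1,\dots,\alpha_j$. Define $\mathbf u'$ in the same way from $\alpha_{j+1},\dots,\alpha_{2j}$. The trace term is $\mathbb F_2$-linear in each $\alpha_i$. It therefore equals $\mathbf u^\top\mathbf Z\mathbf u'$ modulo 2, for some $\mathbf Z\in\{0,1\}^{s\times s}$ depending on $x$.

We use four hidden layers, with extra units that carry $\sigma$ and the constant 1 as needed.

1. The first layer computes $\mathbf u$ and $\mathbf u'$. A product of $j$ bits $e_1,\dots,e_j$ equals $\mathrm{ReLU}(e_1+\dots+e_j-j+1)$.
2. The second computes $\mathrm{ReLU}\big((\mathbf Z\mathbf u')_i-s(1-u_i)\big)=u_i(\mathbf Z\mathbf u')_i$ for $i\in[s]$. The integer $U=\sigma+\mathbf u^\top\mathbf Z\mathbf u'\in[0,s^2+1]$ is linear in the outputs of this layer.
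3. The third computes $\mathrm{ReLU}(U-is)$ for $0\le i\le s$. The combination $U'=\mathrm{ReLU}(U)+2\sum_{i=1}^s(-1)^i\mathrm{ReLU}(U-is)$ is a sawtooth, as in Telgarsky (2016). It equals the distance from $U$ to $2s\mathbb Z$, so it lies in $\{0,\dots,s\}$ and has the parity of $U$.
4. The fourth, followed by the output layer, computes $\eta(-1)^{U'}=\eta M(a,x)$ by (7).

This network has five weight matrices and width at most $2s+2\le d^j$.

**Depth and weights.** In both cases, further layers pass the output on through $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$, and unused units get zero weights. Every weight above has absolute value at most $m^2$. Multiplying layers $2,\dots,L$ by $\sqrt m$ cancels the normalization of Section 3.2 and leaves all weights in $[-m^3,m^3]$. $\blacksquare$

## B Supporting Lemmas

Both lemmas are standard. We include proofs to fix the constants.

**Lemma B.1 (Exponential Weights; see Cesa-Bianchi and Lugosi, 2006).** *Let $\Theta$ be finite, and let $y_t$ and $f_t(\boldsymbol\theta)$ lie in $[-1,1]$. Put $\pi_t(\boldsymbol\theta)\propto\exp\big(-\frac18\sum_{t'<t}(f_{t'}(\boldsymbol\theta)-y_{t'})^2\big)$ and $r_t=\sum_{\boldsymbol\theta}\pi_t(\boldsymbol\theta)f_t(\boldsymbol\theta)$. Then for every $\boldsymbol\theta\in\Theta$,*
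$$\sum_t(r_t-y_t)^2\le\sum_t(f_t(\boldsymbol\theta)-y_t)^2+8\log|\Theta|.$$

*Proof.* The map $z\mapsto e^{-(z-y_t)^2/8}$ is concave on $[-1,1]$. So round $t$ multiplies the total unnormalized weight by at most $e^{-(r_t-y_t)^2/8}$. The total starts at $|\Theta|$ and ends no smaller than the final weight of $\boldsymbol\theta$. Taking logarithms gives the claim. $\blacksquare$

**Lemma B.2 (Inverse Gap Weighting; Abe and Long, 1999; Foster and Rakhlin, 2020).** *Let $P$ be the distribution in step 3 of Algorithm 1. Let $G^*$ maximize $\mu$ over $\mathcal G_t$, and put $e_G=\hat r_t(G)-\mu(G)$. Then*
$$\sum_GP(G)\big(\mu(G^*)-\mu(G)\big)\le\frac{2K}\gamma+\gamma\sum_GP(G)e_G^2 .$$

*Proof.* Put $\Delta_G=\hat r_t(\hat G)-\hat r_t(G)\ge0$. The left side equals
$$\sum_GP(G)\Delta_G+\sum_GP(G)e_G-e_{G^*}-\Delta_{G^*}.$$
The first sum is at most $(K-1)/\gamma$. The second is at most $\frac1{2\gamma}+\frac\gamma2\sum_GP(G)e_G^2$. Every $G$, including $\hat G$, satisfies $1/P(G)\le K+\gamma\Delta_G$. Hence
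$$-e_{G^*}\le\frac1{2\gamma P(G^*)}+\frac\gamma2P(G^*)e_{G^*}^2\le\frac K{2\gamma}+\frac{\Delta_{G^*}}2+\frac\gamma2\sum_GP(G)e_G^2 .$$
Adding these bounds proves the lemma. $\blacksquare$
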